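# ESTIMATING A BOUNDED NORMAL MEAN: A PROOF BY CONVEXITY

Claude

*Autonomous unpublished manuscript*

Suppose that a normal distribution has variance 1 and mean $\theta\in[-m,m]$. Casella and Strawderman showed that, under squared error loss, $m\tanh(mx)$ is minimax and a two point prior is least favorable when $m\le m_0\approx1.057$. We give a short proof, on the whole of this range, which needs neither total positivity nor any derivative of the risk. The unbiased estimate of the risk is convex in $x^2$, and one application of the definition of convexity then bounds the risk by its values at $0$ and $m$. The same argument shows that a three point prior is least favorable for $m_0<m\le m_1$, where $m_1\approx1.405$.

*Key words and phrases.* Minimax, bounded normal mean, least favorable prior, noncentral chi-square.

**1. Introduction.** We are concerned with minimax estimation, under squared error loss, of a normal mean known to lie in $[-m,m]$. Casella and Strawderman (1981, Theorem 3.1) found the exact solution for short intervals: up to a critical value $m_0$, the Bayes rule against equal masses at $\pm m$ is minimax. The difficulty is to show that the risk of this rule has no higher peak between $0$ and $m$.

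Their proof differentiates the risk in $\theta$, counts the sign changes of the resulting integrand, and appeals to the variation diminishing theorem of Karlin (1957). A second differentiation, in $m$, and a second sign change argument produce $m_0$. Sign changes are also the basis of the multivariate extension by Berry (1990), and of the work of Dytso, Al, Poor and Shamai (2019) on the parallel problem for channel capacity. A more elementary approach, due to Zinzius (1981) and DasGupta (1985), is to show that the risk is convex in $\theta$, but this works only for smaller $m$. All the proofs of the sharp result known to us count sign changes.

In this paper we show that convexity does give the sharp result if the variable is $\theta^2$. Stein's unbiased estimate of the risk turns out to be a convex function of $x^2$. The squared observations under the means $0$, $\theta$ and $m$ can be constructed together so that the second lies between the other two, on average a fraction $\theta^2/m^2$ of the way along. Hence the risk lies below its chord. The value $m_0$ then comes from a formula whose monotonicity can be seen by inspection.

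The tools are old. The unbiased risk estimate is that of Stein (1981). Lemma 3.1 is an instance of stochastic convexity in the sense of Shaked and Shanthikumar (1988), and its last step is the Edmundson–Madansky chord bound. Formula (3.3) for the risk at $m$ appears in Donoho, Liu and MacGibbon (1990). Casella and Strawderman already use the monotonicity of $\delta'(x)$ and $\delta(x)/x$ to count zeros. What we add is the convexity in $x^2$ and its use in place of that count.

Section 2 fixes notation, and Section 3 contains the complete proof. Section 4, on which that proof does not depend, treats wider intervals.

**2. Notation.** Let $x\sim n(\theta,1)$ with $|\theta|\le m$. The case $m=0$ is trivial, so we take $m>0$. Write
$$R(\theta,\delta)=E_\theta(\delta(x)-\theta)^2,\qquad r(\tau,\delta)=\int R(\theta,\delta)\,d\tau(\theta),\qquad r(\tau)=\inf_\delta r(\tau,\delta).$$
A prior on $[-m,m]$ is least favorable if it maximizes $r(\tau)$. Estimators which agree almost everywhere are identified. The prior $\tau_m$ has mass $1/2$ at each of $\pm m$, and its unique Bayes rule is the posterior mean
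$$\delta_m(x)=m\tanh(mx).$$
The risk of this rule is even in $\theta$, so $r(\tau_m)=R(m,\delta_m)$.

We use two standard facts. First, if $\delta$ is bounded and has a bounded continuous derivative, one integration by parts gives Stein's identity
$$R(\theta,\delta)=E_\theta\big[(\delta(x)-x)^2+2\delta'(x)-1\big].\tag{2.1}$$
Second, let $z\sim n(0,1)$, let $y_1,y_2,\dots$ be $\chi^2_2$, and let $N$ be Poisson with mean $\theta^2/2$, all independent. Then
$$x^2\overset{d}{=}z^2+y_1+\dots+y_N.\tag{2.2}$$
This is the Poisson mixture form of the noncentral chi-square distribution. Both sides have Laplace transform $(1+2s)^{-1/2}\exp\{-\theta^2s/(1+2s)\}$.

**3. Minimaxity of the two point Bayes rule.** Two lemmas precede the theorem. The first is the chord inequality, and the second identifies $m_0$.

LEMMA 3.1. *Let $\psi$ be convex on $[0,\infty)$, with at most linear growth. If $|\theta|\le m$ and $t=\theta^2/m^2$, then*
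$$E_\theta\psi(x^2)\le(1-t)E_0\psi(x^2)+tE_m\psi(x^2).\tag{3.1}$$

PROOF. Take the variables in (2.2) for the mean $m$, and put $S=y_1+\dots+y_N$. Keep each term of $S$ independently with probability $t$, and let $T$ be the sum of the terms kept. Their number is Poisson with mean $tm^2/2=\theta^2/2$. Thus $z^2$, $z^2+T$ and $z^2+S$ are distributed as $x^2$ under the means $0$, $\theta$ and $m$.

Let $w=T/S\in[0,1]$, with $w=t$ if $S=0$. By convexity,
$$\psi(z^2+T)\le(1-w)\psi(z^2)+w\,\psi(z^2+S).$$
Since $E(w\mid z,N,y_1,y_2,\dots)=t$, taking expectations gives (3.1). □

LEMMA 3.2. *There is a number $m_0>0$ such that $R(0,\delta_m)-R(m,\delta_m)$ is negative for $m<m_0$, zero for $m=m_0$, and positive for $m>m_0$.*

PROOF. By definition,
$$R(0,\delta_m)/m^2=E\tanh^2(mz).\tag{3.2}$$
The likelihood ratio of $n(m,1)$ to $n(0,1)$ is $e^{mx-m^2/2}$, and $1-\tanh a=e^{-a}\operatorname{sech}a$. Using the symmetry of $z$ in the last step, we obtain
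$$R(m,\delta_m)/m^2=e^{-m^2/2}E\big[e^{-mz}\operatorname{sech}^2(mz)\big]=e^{-m^2/2}E\operatorname{sech}(mz).\tag{3.3}$$
As $m$ runs from $0$ to $\infty$, (3.2) increases from $0$ to $1$ and (3.3) decreases from $1$ to $0$, both strictly and continuously. □

REMARK. This is the constant of Casella and Strawderman, who report the value $m_0=1.056742$. No numerical value is used in our proofs.

THEOREM 3.1. *Let $x\sim n(\theta,1)$ with $|\theta|\le m\le m_0$. Under squared error loss, $\delta_m(x)=m\tanh(mx)$ is the unique minimax estimator, and $\tau_m$ is least favorable.*

PROOF. Put $u(x)=x+\delta_m(x)$. Since $\delta_m'=m^2-\delta_m^2$, the integrand in (2.1) is
$$2m^2-1+2x^2-u(x)^2.$$
This is even in $x$, so we may call it $\psi(x^2)$. On $[0,\infty)$ the function $u$ is increasing and concave, with $u(0)=0$. Hence $u'(x)$ and $u(x)/x$ are positive and decreasing for $x>0$, and
$$\psi'(x^2)=2-u'(x)\,\frac{u(x)}{x}$$
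is increasing. Thus $\psi$ is convex, and it has linear growth. Lemma 3.1 gives, for every $m>0$,
$$R(\theta,\delta_m)\le\Big(1-\frac{\theta^2}{m^2}\Big)R(0,\delta_m)+\frac{\theta^2}{m^2}R(m,\delta_m),\qquad|\theta|\le m.\tag{3.4}$$

If $m\le m_0$, Lemma 3.2 shows that the right side is at most $R(m,\delta_m)=r(\tau_m)$. Therefore, for any estimator $\delta\ne\delta_m$ and any prior $\tau$,
$$r(\tau)\le\sup_{|\theta|\le m}R(\theta,\delta_m)=r(\tau_m)<r(\tau_m,\delta)\le\sup_{|\theta|\le m}R(\theta,\delta).\tag{3.5}$$
This proves both assertions. □

The passage from $\theta$ to $\theta^2$ is essential. At $m=m_0$ the risk takes the same value at $-m$, $0$ and $m$. If it were convex in $\theta$ it would be constant on the interval, which is impossible because it is analytic and unbounded on the real line.

**4. Wider intervals and the three point Bayes rule.** In this section we use the chord inequality to recover the known sharpness of $m_0$, and then to go beyond $m_0$. Let $\tau_{m,c}$ have mass $\alpha<1$ at $0$ and mass $(1-\alpha)/2$ at each of $\pm m$, where $c=\alpha e^{m^2/2}/(1-\alpha)$. Its Bayes rule is
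$$\delta_{m,c}(x)=\frac{m\sinh(mx)}{\cosh(mx)+c}.$$
By bounded convergence, the risk of this rule at each $\theta$ is continuous in $c\ge0$.

THEOREM 4.1. *If $m>m_0$, then $\delta_m$ is not minimax and $\tau_m$ is not least favorable.*

PROOF. Put $A=R(0,\delta_m)$ and $B=R(m,\delta_m)$, so that $A>B$. For small $\varepsilon>0$, convexity of the loss and (3.4) give
$$R(\theta,(1-\varepsilon)\delta_m)\le(1-\varepsilon)R(\theta,\delta_m)+\varepsilon\theta^2\le\max\{(1-\varepsilon)A,\ (1-\varepsilon)B+\varepsilon m^2\}<A$$
throughout $[-m,m]$. Hence $\delta_m$ is not minimax. Also, $R(0,\delta_{m,c})>B$ for small $c>0$, and then
$$r(\tau_{m,c})\ge(1-\alpha)B+\alpha R(0,\delta_{m,c})>B=r(\tau_m).\qquad\square$$

Casella and Strawderman conjectured that a three point prior is least favorable for $m_0<m\le2$. Their Theorem 4.2 gives a sufficient condition which holds for approximately $1.4\le m\le1.6$. The next two results deal with the values of $m$ below that range, for which we know of no earlier proof.

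LEMMA 4.1. *If $0\le c\le1$, then (3.4) holds with $\delta_{m,c}$ in place of $\delta_m$.*

PROOF. Write $\delta=\delta_{m,c}$, $D=\cosh(mx)+c$ and $k=m^2(1-c^2)\ge0$. Differentiation gives
$$\delta'=\frac{m^2(1+c\cosh(mx))}{D^2}>0,\qquad 2\delta'=m^2-\delta^2+\frac{k}{D^2}.$$
It follows that $\delta'$, and therefore $\delta/x$, is positive and decreasing for $x>0$. The integrand in (2.1) is
$$\psi(x^2)=x^2-2x\delta+m^2-1+k/D^2.$$
Since $D'=\delta D$, we have
$$\psi'(x^2)=1-\delta'-\frac{\delta}{x}\Big(1+\frac{k}{D^2}\Big),$$
which is increasing for $x>0$. Now apply Lemma 3.1. □

The function $h(m)=(1+e^{-m^2/2})E\operatorname{sech}^2(mz/2)$ decreases strictly and continuously from $2$ to $0$. Define $m_1$ by $h(m_1)=1$. Numerically, $m_1\approx1.405$.

THEOREM 4.2. *We have $m_0<m_1$. If $m_0<m\le m_1$, there is a $c\in(0,1]$ with $R(0,\delta_{m,c})=R(m,\delta_{m,c})$. For this $c$, the rule $\delta_{m,c}$ is the unique minimax estimator and $\tau_{m,c}$ is least favorable.*

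PROOF. Let $\Delta_m(c)=R(0,\delta_{m,c})-R(m,\delta_{m,c})$. Since $\delta_{m,1}(x)=m\tanh(mx/2)$, the calculation in Lemma 3.2 gives
$$R(0,\delta_{m,1})=m^2E\tanh^2(mz/2),\qquad R(m,\delta_{m,1})=m^2e^{-m^2/2}E\operatorname{sech}^2(mz/2).$$
Thus $\Delta_m(1)=m^2(1-h(m))$.

The rule $\delta_{m,1}$ has smaller risk than $\delta_m$ at $0$. Its risk at $m$ is at least that of $\delta_m$, because both risks are even and $\delta_m$ is Bayes against $\tau_m$. Hence $\Delta_m(1)<\Delta_m(0)$, and taking $m=m_0$ shows that $m_0<m_1$.

For $m_0<m\le m_1$ we have $\Delta_m(0)>0\ge\Delta_m(1)$, so $\Delta_m(c)=0$ for some $c\in(0,1]$. The risk of $\delta_{m,c}$ then equals $r(\tau_{m,c})$ at $0$ and $\pm m$, and by Lemma 4.1 it is no larger elsewhere in the interval. The argument of (3.5) completes the proof. □

Our proof of Lemma 4.1 uses $c\le1$, and we make no claim about three point priors for $m>m_1$.
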